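# PERSISTENT ERRORS IN THE FACTORED BFGS UPDATE: A SHARP THRESHOLD FOR EXACT LINE SEARCHES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quasi-Newton method that corrects its Cholesky factor only approximately commits a new error at every iteration. We determine how large these errors may be. Let $f$ be a $C^2$ function of $n$ variables with a positive definite Hessian and a minimizer. After each BFGS update, let the matrix be replaced by any symmetric matrix lying between $e^{-\delta}$ and $e^{\delta}$ times it. With a Wolfe line search, the iterates converge R-linearly from every start when $\delta\le c/n$, where $c$ depends only on the line search constants. With exact line searches, the largest tolerable error is $(4G/\pi+o(1))/n$ as $n\to\infty$, where $G$ is Catalan's constant. Above this threshold the iterates can converge to a nonstationary point of a quadratic, although every matrix is positive definite and satisfies the quasi-Newton condition. Below it, for exact line searches and $\delta=c/n$, we find the limit of the worst convergence factor as $n\to\infty$.

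**Keywords:** Unconstrained Optimization, Cholesky Factorization, BFGS Update, Convergence, Logarithmic Potential

## INTRODUCTION

Throughout, $f:R^n\to R$ has the following properties:

1. $f$ is of class $C^2$, and $\nabla^2f(x)$ is positive definite for every $x$.
2. $f$ has a minimizer $x^*$.

The level sets of $f$ are then compact, and $f$ is uniformly convex on each of them.

Let $B=LL^T$ approximate the Hessian, let $s$ be a step, and let $y$ be the change in the gradient. The BFGS matrix is $JJ^T$, where (Dennis and Schnabel, 1983)

$$J=L+\frac{(y-Lr)r^T}{r^Tr},\qquad r=\sqrt{\frac{y^Ts}{s^TBs}}\;L^Ts .$$

Following Hart (1990), Mahmood (n.d.) keeps this vector $r$ but uses a triangular correction of $L$, chosen to preserve symmetry and the quasi-Newton condition. This raises a general question. How far may an update depart from BFGS, at every iteration and forever, without losing convergence?

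The standard tools do not answer it. Bounded deterioration (Broyden, Dennis and Moré, 1973), which Mahmood uses, is local and requires errors that decrease with $\|x_k-x^*\|$. The global theory of Powell (1976), Byrd and Nocedal (1989) and Jin, Jiang and Mokhtari (2024) needs the trace of $B_k$ to grow at most linearly. That argument accommodates scalings that shrink the matrix (Al-Baali, 1998), but a fixed two-sided relative error lets the trace grow exponentially. Dennis and Walker (1984) and Xie, Byrd and Nocedal (2020) treat inaccurate function and gradient values and the accuracy attainable with them. We know of no earlier global convergence theorem for arbitrary two-sided relative errors of fixed size in the matrix.

The answer is expressed by the increasing function

$$\Phi(\rho)=\frac4\pi\int_0^\rho\frac{\arctan t}{t}\,dt=\frac4\pi\sum_{p\ge0}\frac{(-1)^p\rho^{2p+1}}{(2p+1)^2},\qquad \Phi(1)=\frac{4G}{\pi}=1.166\ldots \tag{1}$$

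With Wolfe line searches, errors of order $1/n$ are tolerated whatever the condition number (Theorem 1). Errors that tend to zero, however slowly, preserve R-superlinear convergence under the usual unit-step rule (Theorem 2). With exact line searches and errors $\Phi(\rho)/n$, $0<\rho<1$, the worst convergence factor tends to $\rho$ as $n\to\infty$. For $c>\Phi(1)$ and large $n$, errors $c/n$ can destroy convergence (Theorem 3 and Corollary 1).

Convergence is proved from an exact recurrence for the vector $\operatorname{adj}(I-zB)\nabla f$, averaged over complex $z$. This device was suggested by the Kotani theory of Jacobi matrices (Simon, 1983), and the averaging measure by weighted potential theory (Saff and Totik, 1997). Beckermann and Kuijlaars (2001) applied potential theory to conjugate gradients. The counterexample adapts the tridiagonal examples of Nesterov (2004), the spectral rounding in the Weyl–von Neumann theorem, and the two-level splitting of multigrid methods.

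## THE PERTURBED UPDATE

**Definition 1 (Thompson, 1963).** For positive semidefinite matrices or quadratic forms $P,Q$, let $d(P,Q)$ be the least $\delta\ge0$ such that $e^{-\delta}P\preceq Q\preceq e^{\delta}P$, or $\infty$ if there is none.

This distance satisfies the triangle inequality and is unchanged by congruence and inversion. The distance between two sums is at most the largest distance between corresponding terms.

**Definition 2.** Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A *run* consists of points $x_k$ and positive definite matrices $B_k=L_kL_k^T$ with $s_k=-\alpha_kB_k^{-1}g_k$ and $\alpha_k>0$. Its *errors* are

$$\delta_k=d(B_{k+1},\bar B_{k+1}),\qquad \bar B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2}$$

Its *error level* and *convergence factor* are

$$\bar\delta=\limsup_{K\to\infty}\frac1K\sum_{k<K}\delta_k,\qquad R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}.$$

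A run that reaches $x^*$ stops and has $R=0$. Such runs are disregarded in the proofs.

If $\bar L_{k+1}$ is the Cholesky factor of $\bar B_{k+1}$, then $\delta_k\le\delta$ means exactly that the singular values of $\bar L_{k+1}^{-1}L_{k+1}$ lie in $[e^{-\delta/2},e^{\delta/2}]$. The errors may depend on the whole run, and $x_0$ and $B_0$ are arbitrary.

**Lemma 1 (Nussbaum, 1994).** Let $d(P,Q)\le\Delta$ with $0<\Delta<\infty$. There is a smooth path $P_\tau$ of linear combinations of $P$ and $Q$, with $P_0=P$ and $P_1=Q$, such that $-\Delta P_\tau\preceq\dot P_\tau\preceq\Delta P_\tau$. In particular $d(P_\tau,P_{\tau'})\le\Delta|\tau-\tau'|$.

**Proof.** Take

$$P_\tau=\frac{e^{\tau\Delta}(Q-e^{-\Delta}P)+e^{-\tau\Delta}(e^{\Delta}P-Q)}{2\sinh\Delta}.$$

Both expressions in parentheses are positive semidefinite. ∎

Put

$$A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad \zeta_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k},$$

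so that $y_k=A_ks_k$. Fix $\theta\in(0,1]$ and write $\|u\|_M^2=u^*Mu$. For positive definite $A,B$ and nonreal $z$, define

$$\Psi_z(A,B,g)=|\det(I-zA^{-1}B)|\;\|(A-zB)^{-1}g\|_{A+\theta B}. \tag{3}$$

**Lemma 2.** Every run satisfies

$$\Psi_z(A_k,\bar B_{k+1},g_{k+1})\le\max\{|1-z|,\sqrt{1+\theta}\,|\zeta_k|\}\;\Psi_z(A_k,B_k,g_k).$$

**Proof.** Both (2) and (3) are invariant under linear changes of variables, so assume $A_k=I$ and drop the index $k$. Then $y=s$ and $\Psi_z(I,B,g)=\|u\|_{I+\theta B}$, where $u=\operatorname{adj}(I-zB)g$. Put

$$v=s/\|s\|,\qquad P=I-vv^T,\qquad C=B-\frac{Bvv^TB}{v^TBv}.$$

Then $\bar B=C+vv^T$, $Cv=0$ and $0\preceq C\preceq B$. Also $g_{k+1}=Pg+\zeta vv^Tg$.

By Cramer's rule, $\operatorname{adj}(X)g$ is unchanged when multiples of $g$ are added to the columns of $X$. Since $Bv$ is parallel to $g$, we obtain $u=\operatorname{adj}(I-zC)g$.

Let $X$ be the restriction of $I-zC$ to $v^\perp$. On $\operatorname{span}(v)\oplus v^\perp$,

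$$\operatorname{adj}(I-zC)=\det X\oplus\operatorname{adj}X,\qquad \operatorname{adj}(I-z\bar B)=\det X\oplus(1-z)\operatorname{adj}X .$$

Therefore

$$\operatorname{adj}(I-z\bar B)\,g_{k+1}=(1-z)Pu+\zeta vv^Tu. \tag{4}$$

The squared $(I+\theta\bar B)$-norm of (4) is

$$|1-z|^2\left(\|Pu\|^2+\theta u^*Cu\right)+(1+\theta)\zeta^2|v^Tu|^2 ,$$

and $C\preceq B$ gives the result. ∎

## THE CONVERGENCE OF THE UPDATE

**Assumption I (line search of accuracy $\zeta$, where $0\le\zeta<1$).**

(a) There is $\gamma>0$ such that $f(x_k)-f(x_{k+1})\ge\gamma\|s_k\|^2$ for all $k$.

(b) $\limsup_k|\zeta_k|\le\zeta$.

By (a), the iterates stay in a compact level set and $s_k\to0$. Uniform continuity of the Hessian there gives

$$d(A_k,A_{k+1})\to0. \tag{5}$$

Exact line searches satisfy Assumption I with $\zeta=0$. The Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k,\qquad 0<c_1<c_2<1,$$

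imply it with $\zeta=\max\{c_2,1-2c_1\}$. Indeed, let $m>0$ be a lower bound for the Hessian on the level set. Since $f$ decreases, $-g_k^Ts_k\ge m\|s_k\|^2/2$, and (a) follows. Then

$$f(x_{k+1})-f(x_k)=g_k^Ts_k+(\tfrac12+o(1))\,y_k^Ts_k,$$

so $2c_1-1-o(1)\le\zeta_k\le c_2$. For the strong Wolfe conditions one may take $\zeta=c_2$.

**Definition 3.** For $0<\rho<1$ put $a=2\rho/(1+\rho^2)$. Let $\sigma$ be the positive measure on $[1-a,1+a]$ given by

$$\int\psi\,d\sigma=\frac2{\pi^2}\int_0^a\!\!\int_0^\pi\frac{\psi(1+b\cos\varphi)}{1+b\cos\varphi}\,d\varphi\,db .$$

**Lemma 3.**

(a) The mass of $\sigma$ is $\mu=\frac4\pi\arctan\rho<1$.

(b) $\int\log|1-x|\,d\sigma(x)=\mu\log\rho-\Phi(\rho)$.

(c) For $0<\varepsilon<1$, the function $h(\lambda)=\int\log|1-e^{i\varepsilon}x\lambda|\,d\sigma(x)$ satisfies $|\lambda h'(\lambda)|\le1$ for all $\lambda>0$.

**Proof.** Substitute $b=2t/(1+t^2)$ with $0<t<\rho$. Then

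$$\frac{db}{1+b\cos\varphi}=\frac{1-t^2}{1+2t\cos\varphi+t^2}\cdot\frac{2\,dt}{1+t^2}.$$

The first factor is the Poisson kernel of the unit disc at $-t$. Its mean is one, which gives (a).

For $w=e^{i\varphi}$ we have $\log|b\cos\varphi|=\log|b(1+w^2)/2|$. The polynomial $1+w^2$ has no zero in the open disc, so the Poisson integral at $-t$ is $\log(b(1+t^2)/2)=\log t$. The integral in (b) is therefore $\frac4\pi\int_0^\rho(1+t^2)^{-1}\log t\,dt$. Integration by parts gives (b).

For (c), put $\xi=1-e^{-i\varepsilon}/\lambda$, which is not real. With principal branches,

$$\lambda h'(\lambda)=\operatorname{Re}\frac2{\pi^2}\int_0^a\!\!\int_0^\pi\frac{d\varphi\,db}{\xi+b\cos\varphi}=\operatorname{Re}\frac2\pi\int_0^a\frac{db}{\xi\sqrt{1-b^2/\xi^2}}=\frac2\pi\operatorname{Re}\arcsin\frac a\xi .$$

The real part of the principal arcsine lies in $[-\pi/2,\pi/2]$. ∎

For $g\ne0$, define

$$V(A,B,g)=\int\log\Psi_{e^{i\varepsilon}x}(A,B,g)\,d\sigma(x),\qquad C_0=\frac4{\theta(1-a)\sin(\varepsilon/2)}.$$

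The constant $C_0$ depends neither on $n$ nor on $f$.

**Lemma 4.** For all positive definite $A,B,A',B'$:

(a) $V(A,B,g)\ge\mu\log\|A^{-1/2}g\|+\mu(n-1)\log\sin(\varepsilon/2)$.

(b) $|V(A,B,g)-V(A',B',g)|\le(n+C_0)\,[d(A,A')+d(B,B')]$.

**Proof.** For $z=e^{i\varepsilon}x$ and $x,\lambda>0$,

$$|1-z\lambda|^2=(1+x\lambda)^2-4x\lambda\cos^2(\varepsilon/2)\ge(1+x\lambda)^2\sin^2(\varepsilon/2). \tag{6}$$

For (a), assume $A=I$. The matrix $\operatorname{adj}(I-zB)$ is normal, and by (6) its eigenvalues have modulus at least $\sin^{n-1}(\varepsilon/2)$.

For (b), let $\Delta=d(A,A')+d(B,B')>0$, and let $\lambda_i$ be the ordered eigenvalues of $A^{-1}B$. The determinant in (3) contributes $\sum_ih(\lambda_i)$ to $V$. By the minimax principle each $\log\lambda_i$ changes by at most $\Delta$. By Lemma 3(c) the sum changes by at most $n\Delta$.

It remains to treat $\log\|p\|_M$, where $p=(A-zB)^{-1}g$ and $M=A+\theta B$. Join $A$ to $A'$ and $B$ to $B'$ by Lemma 1. Along the paths, $\dot p=-(A-zB)^{-1}(\dot A-z\dot B)p$. Simultaneous diagonalization and (6) give

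$$\|M^{1/2}(A-zB)^{-1}M^{1/2}\|=\max_i\frac{1+\theta\lambda_i}{|1-z\lambda_i|}\le\frac1{(1-a)\sin(\varepsilon/2)} .$$

Since $|z|\le2$, we also have $\|M^{-1/2}(\dot A-z\dot B)M^{-1/2}\|\le3\Delta/\theta$. Thus $\|\dot p\|_M\le\frac34C_0\Delta\|p\|_M$. The variation of $M$ contributes at most $\Delta/2$ to the derivative of $\log\|p\|_M$. That derivative therefore has modulus at most $C_0\Delta$. Integrate over the path and over $\sigma$. ∎

**Lemma 5.** Let $I(t)=\int\log\max\{|1-e^{i\varepsilon}x|,\sqrt{1+\theta}\,|t|\}\,d\sigma(x)$. Under Assumption I,

$$\mu\log R\le\limsup_{K\to\infty}\frac1K\sum_{k<K}I(\zeta_k)+(n+C_0)\bar\delta\le I(\zeta)+(n+C_0)\bar\delta. \tag{7}$$

Moreover, $I(0)\to\mu\log\rho-\Phi(\rho)$ as $\varepsilon\downarrow0$.

**Proof.** Put $V_k=V(A_k,B_k,g_k)$. Lemmas 2 and 4(b) give

$$V_{k+1}\le V_k+I(\zeta_k)+(n+C_0)\,[\delta_k+d(A_k,A_{k+1})].$$

By Lemma 4(a) and uniform convexity on the level set, $V_K-\mu\log\|x_K-x^*\|$ is bounded below. Sum over $k<K$, divide by $K$, and use (5). The second inequality in (7) holds because $I$ is continuous and nondecreasing in $|t|$. The last statement follows from Lemma 3(b) by monotone convergence, since

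$$|1-e^{i\varepsilon}x|^2=(1-x)^2+4x\sin^2(\varepsilon/2).\qquad∎$$

**Theorem 1.** Let $f$ have properties 1 and 2, and let $x_0$ and $B_0\succ0$ be arbitrary.

(a) For each $\zeta\in[0,1)$ there are $c_\zeta>0$ and $q_\zeta<1$, depending only on $\zeta$, such that in every dimension $n$ each run with line search accuracy $\zeta$ and $\bar\delta\le c_\zeta/n$ has $R\le q_\zeta$.

(b) For $0<\rho<\rho'<1$ there is $n_0=n_0(\rho,\rho')$ such that, for $n\ge n_0$, each run with line search accuracy $0$ and $\bar\delta\le\Phi(\rho)/n$ has $R\le\rho'$.

**Proof.** (a) Take $\rho=1/2$, $\varepsilon=0.1$ and $\theta=1-\zeta$. Then $a=0.8$, and $|1-e^{i\varepsilon}x|\le0.9$ on the support of $\sigma$. Also $(1+\theta)\zeta^2\le\zeta$. Hence $I(\zeta)\le\mu\log q$, where $q=\max\{0.9,\sqrt\zeta\}$. By (7) the claim holds with

$$c_\zeta=\frac{\mu\log(1/q)}{2(1+C_0)},\qquad q_\zeta=\sqrt q .$$

(b) Take $\theta=1$, and choose $\varepsilon$ so that $I(0)\le\mu\log\rho-\Phi(\rho)+\frac\mu2\log(\rho'/\rho)$. Then (7) gives

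$$\mu\log R\le\mu\log\rho+\tfrac\mu2\log(\rho'/\rho)+C_0\Phi(\rho)/n ,$$

which is at most $\mu\log\rho'$ for large $n$. ∎

**Theorem 2.** Let $f$ have properties 1 and 2. Suppose a run uses Wolfe line searches with $c_1<1/2$ and takes $\alpha_k=1$ whenever that step is admissible. If $\bar\delta=0$, in particular if $\delta_k\to0$, then $R=0$.

**Proof.** By Theorem 1(a), $x_k\to x^*$. Let $\psi(\lambda)=\log\frac{1+\lambda}{2\sqrt\lambda}\ge0$, and let $S(A,B)=\sum_i\psi(\lambda_i(A^{-1}B))$ be the divergence studied by Sra (2016). Put $b_k=s_k^TB_ks_k/y_k^Ts_k$.

In the coordinates of Lemma 2, $b=v^TBv$ and $\det\bar B=\det B/b$. The determinant lemma and the concavity of $\lambda/(1+\lambda)$ give

$$\det(I+\bar B)=2\det(I+B)\,\frac{v^TB(I+B)^{-1}v}{b}\le\frac{2\det(I+B)}{1+b}.$$

Since $|\lambda\psi'(\lambda)|\le1/2$, it follows that

$$S(A_{k+1},B_{k+1})\le S(A_k,B_k)-\psi(b_k)+\tfrac n2[\delta_k+d(A_k,A_{k+1})].$$

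The averages of $\psi(b_k)$ therefore tend to zero. Hence $b_k\to1$ along a set of indices of density one.

The direction $p_k=-B_k^{-1}g_k$ satisfies $-g_k^Tp_k=b_k\,p_k^TA_kp_k$, so $p_k\to0$ along this set. Taylor's formula then gives

$$f(x_k+p_k)-f(x_k)=(\tfrac12+o(1))\,g_k^Tp_k,\qquad \nabla f(x_k+p_k)^Tp_k=o(1)\,g_k^Tp_k .$$

Along the set, the unit step is thus eventually taken and $\zeta_k\to0$. All the $\zeta_k$ are bounded, so the averages of $I(\zeta_k)$ tend to $I(0)$. Letting $\varepsilon\downarrow0$ in Lemma 5 gives $R\le\rho$ for every $\rho\in(0,1)$. ∎

## THE SHARPNESS OF THE THRESHOLD

We construct a run for $f(x)=\frac12\|x\|^2$, first in a sequence space. Each step will remove one site from a chain and leave behind a direction in which the matrix is the identity. The errors prepare new sites ahead of the iteration. Only a bounded number of directions are in use at any time, so the run can afterwards be placed in $R^n$.

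Fix $\rho\in(0,1]$ and put $a=2\rho/(1+\rho^2)$. Fix $\eta\in(0,1)$, $\delta>0$, and integers $\ell\ge2$ and $N\ge1$, and put $T=N\ell$. Divide the *sites* $1,2,\dots$ into consecutive *blocks* of length $\ell$. *Generation* $j\ge0$ consists of the sites $jT+1,\dots,(j+1)T$. The sites have the following masses.

- If $\rho<1$, then $m_i=\rho^{2i}$.
- If $\rho=1$, then $m_i=2^{-j}$ on generation $j$, and there is a final site $\infty$ of mass $1$.

Use the inner product $\langle u,v\rangle=\sum m_iu_iv_i$, and set $u_0=0$. Constant functions have finite norm. The *edge forms* are

$$e_i(u)=\frac{m_i(u_i-u_{i-1})^2}{1+\rho^2},\qquad i=1,2,\dots$$

For a block $\beta$, let $i(\beta)$ be its first site and $E_\beta$ the sum of its $\ell-1$ internal edge forms. Put

$$\Sigma_\ell=\sum_{p=1}^{\ell-1}\left|\log\left(1-a\cos\frac{\pi p}{\ell}\right)\right|,\qquad r=3+\frac{4\log\ell}{\eta}.$$

**Lemma 6.** The functions on $\beta$ split orthogonally as $W_\beta\oplus D_\beta$, with the following properties.

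(a) $\dim W_\beta\le r$, and $W_\beta$ contains the constants and the indicators of the two end sites.

(b) There are an orthonormal basis $\phi_{\beta,p}$ of $D_\beta$ and numbers $\lambda_p\in[2/\ell^2,2]$, independent of $\beta$, with $\sum_p|\log\lambda_p|\le\Sigma_\ell$, such that $E_\beta$ is within distance $2\eta$ of the form

$$E_\beta(w_\beta)+\sum_p\lambda_p\langle u,\phi_{\beta,p}\rangle^2. \tag{8}$$

Here $w_\beta$ is the projection of $u$ on $W_\beta$.

**Proof.** The form $E_\beta$ is a sum of squares of $\ell-1$ functionals. Their Gram matrix is tridiagonal, with diagonal $1$ and off-diagonal $-a/2$. The eigenvalues of $E_\beta$ are therefore $0$, on the constants, and $1-a\cos(\pi p/\ell)\in[2/\ell^2,2]$ for $1\le p<\ell$.

Round the logarithm of each nonzero eigenvalue toward zero to a multiple of $\eta$. The resulting form $\hat E$ has $d(E_\beta,\hat E)\le\eta$ and at most $1+2\eta^{-1}\log\ell$ distinct nonzero eigenvalues.

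Let $W_\beta$ be spanned by the constants and the projections of the two end indicators on the eigenspaces of $\hat E$. Then (a) holds, and $W_\beta$ and $D_\beta$ are invariant under $\hat E$. Take for $\phi_{\beta,p},\lambda_p$ the eigenpairs of $\hat E$ on $D_\beta$. The form (8) is within $\eta$ of $\hat E$, hence within $2\eta$ of $E_\beta$. The masses of any two blocks are proportional, so the $\lambda_p$ do not depend on $\beta$. ∎

Next, cut the sites $i>jT$ into consecutive *cells of level $j$*. If $\rho<1$, use one cell. If $\rho=1$, use $N$ cells of mass $2^{1-j}\ell$, followed by the cell $\{\infty\}$. These cuts fall between sites because the masses are dyadic. Halving these $N$ cells gives the $N$ blocks of generation $j$, followed by the first $N$ cells of level $j+1$.

Let $X_j$ be the span of the indicators of the cells of level $j$, and let

$$Y_j=X_{j+1}\oplus\bigoplus_{\beta\text{ in generation }j}W_\beta\ \supset X_j .$$

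Let $\Pi_j$ be the orthogonal projection on $Y_j\ominus X_j$. Write $\bar u_1,\bar u_2,\dots$ for the weighted means of $u$ on the cells of level $j$, and set $\bar u_0=u_{jT}$. Define

$$\Gamma_j(u)=m_{jT+1}\sum_{p\ge1}(\bar u_p-\bar u_{p-1})^2,\qquad F_j(u)=\sum_{\beta\text{ in generation }j}\left[e_{i(\beta)}(u)+E_\beta(w_\beta)\right].$$

**Lemma 7.** There is $\Delta_0\ge2$, depending only on $\rho$, such that for $j\ge1$

$$d\left(\Gamma_j+\|\Pi_j\cdot\|^2,\;F_j+\Gamma_{j+1}\right)\le\Delta:=\Delta_0+3\log\ell .$$

**Proof.** By Lemma 6(a), both forms depend only on $u_{jT}$ and the projection of $u$ on $Y_j$. Both are unchanged when a constant is added to $u$. We may therefore assume $u\in Y_j$, so that $u_{jT}=0$.

Let $\rho<1$. The first form lies between $(1-\rho^2)\|u\|^2$ and $\|u\|^2$. The second lies between one and two times $\sum_{i>jT}e_i(u)$. In the coordinates $\sqrt{m_i}\,u_i$, this sum has a tridiagonal matrix with diagonal $1$ and off-diagonal $-a/2$. It therefore lies between $(1-a)\|u\|^2$ and $(1+a)\|u\|^2$, and the claim follows.

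Let $\rho=1$ and $m=2^{-j}$. Let $b_1,\dots,b_{2N}$ be the means on the half cells, and put $b_0=0$ and $b_{2N+1}=u_\infty$. Let $U$ be the sum, over the blocks of generation $j$, of the squared norms of the deviations of $u$ from its block means. We compare both forms with

$$\Lambda=U+m\sum_{p=1}^{2N+1}(b_p-b_{p-1})^2 .$$

Put $h_p=b_{2p}-b_{2p-1}$ for $1\le p\le N$, and $h_0=h_{N+1}=0$. Then

$$\|\Pi_ju\|^2=U+\frac{\ell m}2\sum_ph_p^2,\qquad \bar u_{p+1}-\bar u_p=(b_{2p+1}-b_{2p})+\tfrac12(h_p+h_{p+1})\quad(0\le p\le N).$$

By the Cauchy–Schwarz inequality, the first form and $\Lambda$ bound each other within a factor $O(\ell)$.

In the second form, $\sum_\beta E_\beta(w_\beta)$ lies between $2U/\ell^2$ and $2U$. The remaining terms are the $2N+1$ squares $\frac m2(b_p-b_{p-1})^2$, with each block mean replaced by the adjacent end value. The squared differences between end values and block means sum to at most $U/m$. Hence the second form and $\Lambda$ bound each other within a factor $O(\ell^2)$. Both implied constants are absolute. ∎

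We now choose $N=\lceil(\Delta/\delta+2)/\ell\rceil$ and schedule the errors. Put

$$t=\lceil2\eta/\delta\rceil,\qquad t_p=\lceil|\log\lambda_p|/\delta\rceil,\qquad k_\beta=i(\beta)-1-t .$$

Then $T\ge\Delta/\delta+2\ge t+t_p$. For every integer $k$, define a form $K_{\beta,k}$ on the block $\beta$ as follows.

- For $k\le k_\beta$, it is (8) with $\lambda_p$ replaced by $\lambda_p(k)$. Here $\lambda_p(k)=1$ for $k\le k_\beta-t_p$, after which it moves geometrically to $\lambda_p(k_\beta)=\lambda_p$.
- During the next $t$ steps it moves from (8) to $E_\beta$, in equal steps along the path of Lemma 1.
- For $k\ge i(\beta)-1$, it equals $E_\beta$.

Thus $d(K_{\beta,k},K_{\beta,k+1})\le\delta$.

Let $P^j_\tau$ be the path of Lemma 1 from the first form in Lemma 7 to the second. Let $\Omega_j$ be the projection on the functions that are supported on $i>jT$ and orthogonal to $Y_j$. For $jT\le k\le(j+1)T$, set

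$$Q_k(u)=\sum_{\beta\text{ in generations }\le j+1}\left[e_{i(\beta)}(u)+K_{\beta,k}(u)\right]+P^{j+2}_{k/T-j}(u)+\|\Omega_{j+2}u\|^2. \tag{9}$$

The two definitions at $k=(j+1)T$ agree. At that time every $\lambda_p(k)$ in generation $j+2$ is still $1$. Moreover, the range of $\Omega_{j+2}$ is the orthogonal sum of the spaces $D_\beta$ of that generation and the ranges of $\Pi_{j+3}$ and $\Omega_{j+3}$.

Comparing (9) term by term gives

$$d(Q_k,Q_{k+1})\le\delta. \tag{10}$$

If $Q_0(u)=0$, then $u$ vanishes on the first two generations, its cell means of level $2$ vanish, and $\Pi_2u=\Omega_2u=0$. Hence $u=0$. By (10), every $Q_k$ is positive definite. Each differs from the identity by an operator of finite rank.

Let $x_k$ be the indicator of the sites $i>k$, and let $u^{(k)}$ be $u$ with its first $k$ values set to zero. Define the self-adjoint operator $H_k=B_k^{-1}$ by

$$\langle u,H_ku\rangle=Q_k(u^{(k)})+\|u-u^{(k)}\|^2 .$$

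**Lemma 8.** The pairs $(x_k,B_k)$ form a run for $\frac12\|x\|^2$ with exact line searches, $\delta_k\le\delta$ and $B_{k+1}s_k=y_k$.

**Proof.** Let $jT\le k<(j+1)T$. In (9), every block with $i(\beta)\le k+1$ contributes just its edge forms. The function $x_k$ is constant on all sites beyond $k$. It therefore lies in the null space of every term of (9) except the edge $e_{k+1}$. Consequently

$$H_kx_k=\chi/(1+\rho^2),$$

where $\chi$ is the indicator of site $k+1$. The exact step is $s_k=y_k=-\chi$, and it leads to $x_{k+1}$.

Let $P$ be the orthogonal projection on $\chi^\perp$. Since $y_k=s_k$, the inverse BFGS formula reads $\bar B_{k+1}^{-1}=PH_kP+I-P$. Its form is

$$Q_k(u^{(k+1)})+\|u-u^{(k+1)}\|^2 .$$

By (10), this is within distance $\delta$ of the form of $H_{k+1}$. Finally, $H_{k+1}\chi=\chi$. ∎

**Lemma 9.** A run with the properties in Lemma 8, and with the same $\|x_k\|$ and $\|s_k\|$, exists in $R^n$ whenever

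$$n\ge\frac1\delta\left(\frac{\Sigma_\ell}\ell+2\eta\right)+(3r+1)N+2\ell+3. \tag{11}$$

**Proof.** For $jT\le k<(j+1)T$, let $Z_k$ be spanned by

- the space $Y_{j+2}$;
- the spaces $W_\beta$ of generations $j$ and $j+1$;
- the vectors $\phi_{\beta,p}$ for which $\beta$ contains a site beyond $k$ and $k_\beta-t_p\le k$.

This space contains all functions on the block of site $k+1$, and it contains $x_k$ and $x_{k+1}$. Its orthogonal complement is spanned by functions supported on the first $k$ sites, by vectors $\phi_{\beta,p}$ with $k+1\le k_\beta-t_p$, and by the range of $\Omega_{j+2}$. Both $H_k$ and $H_{k+1}$ act as the identity on each of these.

The first two items contribute at most $(3r+1)N+1$ dimensions. For fixed $p$, the third requires $k-\ell+2\le i(\beta)\le k+1+t+t_p$. This holds for at most $(t+t_p)/\ell+2$ blocks. Summing over the fewer than $\ell$ values of $p$, and using Lemma 6(b), shows that $\dim Z_k\le n$ under (11).

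Choose linear isometric embeddings $\iota_k:Z_k\to R^n$ successively, with $\iota_{k+1}=\iota_k$ on $Z_k\cap Z_{k+1}$. Put

$$x_k'=\iota_kx_k,\qquad H_k'=I+\iota_k(H_k-I)\iota_k^* .$$

The intersection $Z_k\cap Z_{k+1}$ contains $x_{k+1}$ and the range of $H_{k+1}-I$. Hence $x'_{k+1}$ and $H'_{k+1}$ may also be computed with $\iota_k$. Each iteration is therefore an isometric copy of the corresponding iteration in $Z_k$, with the matrices extended by the identity. ∎

**Theorem 3.** Let $0<\rho\le1$ and $c>\Phi(\rho)$. For every sufficiently large $n$ there is a run for $f(x)=\frac12\|x\|^2$ on $R^n$, with exact line searches, $\delta_k\le c/n$ and $B_{k+1}s_k=y_k$ for all $k$, such that:

(a) if $\rho<1$, then $\|x_k\|=\rho^k\|x_0\|>0$;

(b) if $\rho=1$, then $x_k$ converges to a point at which $\|\nabla f\|=1$.

**Proof.** The integrand below is integrable and monotone on each half of $(0,\pi)$. Hence, as $\ell\to\infty$,

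$$\frac{\Sigma_\ell}\ell\to\frac1\pi\int_0^\pi|\log(1-a\cos\varphi)|\,d\varphi=\frac2\pi\int_0^{\pi/2}\log\left|\frac{1+\rho e^{i\varphi}}{1-\rho e^{i\varphi}}\right|d\varphi=\Phi(\rho).$$

The last equality follows by integrating the Fourier series $2\sum_{p\text{ odd}}\rho^p\cos(p\varphi)/p$ and comparing with (1).

For fixed $\eta$ and $\ell$, the right side of (11) multiplied by $\delta$ equals

$$\frac{\Sigma_\ell}\ell+2\eta+\frac{(3r+1)\Delta}{\ell}+O(\delta).$$

Choose $\eta$ with $\Phi(\rho)+2\eta<c$. Since $(3r+1)\Delta=O(\log^2\ell)$, we can then choose $\ell$ so that the first three terms sum to less than $c$. With $\delta=c/n$, inequality (11) holds for all large $n$.

Lemma 9 now gives a run with $\|x_k\|^2=\sum_{i>k}m_i$ and $\|s_k\|^2=m_{k+1}$. This proves (a). If $\rho=1$, then $\sum\|s_k\|<\infty$ and $\|x_k\|^2\to m_\infty=1$, which proves (b). ∎

A linear change of variables gives the same examples with $B_0=I$ and another strictly convex quadratic. Exact steps on a quadratic satisfy the Wolfe conditions whenever $c_1\le1/2$. The order $1/n$ in Theorem 1(a) therefore cannot be improved.

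**Corollary 1.** Consider all functions on $R^n$ with properties 1 and 2, and all their runs with exact line searches.

(a) Let $R_n(c)$ be the supremum of $R$ over the runs with $\delta_k\le c/n$ for all $k$. For $0<c<4G/\pi$,

$$\lim_{n\to\infty}R_n(c)=\Phi^{-1}(c).$$

(b) Let $\delta^*(n)$ be the supremum of the numbers $\delta$ such that every run with $\delta_k\le\delta$ for all $k$ converges to $x^*$. Then

$$\lim_{n\to\infty}n\,\delta^*(n)=\frac{4G}\pi .$$

**Proof.** Theorem 1(b) gives $\limsup R_n(c)\le\Phi^{-1}(c)$. Theorem 3(a), applied to each $\rho<\Phi^{-1}(c)$, gives the matching lower bound. This proves (a), which implies $\liminf n\delta^*(n)\ge4G/\pi$. Theorem 3(b) gives $\limsup n\delta^*(n)\le4G/\pi$. ∎

## NUMERICAL VALUES

Table 1 evaluates the series (1). It reports no experiments.

**Table 1.** Limit, as $n\to\infty$, of the worst convergence factor with exact line searches.

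| $n\delta=\Phi(\rho)$ | 0.127 | 0.316 | 0.620 | 0.905 | 1.166 |
|---|---|---|---|---|---|
| worst factor $\rho$ | 0.10 | 0.25 | 0.50 | 0.75 | 1 |

For small $n\delta$, the limiting factor is approximately $\pi n\delta/4$.

## CONCLUSION

For $C^2$ functions with a positive definite Hessian and a minimizer, an update of the Cholesky factor need not approach the BFGS update in order to converge. With Wolfe line searches it suffices to stay within a relative distance of order $1/n$, whatever the conditioning of the problem. With exact line searches the critical distance is asymptotic to $4G/(\pi n)$. Beyond it, symmetry, positive definiteness and the quasi-Newton condition together do not prevent failure.

The sharp constant for inexact line searches remains open. The convergence factors are asymptotic, and the number of iterations before they take effect may depend on $f$ and on the run. A particular triangular formula or rounding scheme is covered only when its errors are small in the sense of Definition 1. No such bound is claimed here for Mahmood's formula.

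## REFERENCES

Al-Baali, M. 1998. Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. *Comput. Optim. Appl.* 9: 191–203.

Beckermann, B. and Kuijlaars, A. B. J. 2001. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.* 39: 300–329.

Broyden, C. G., Dennis, J. E. and Moré, J. J. 1973. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* 12: 223–245.

Byrd, R. H. and Nocedal, J. 1989. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26: 727–739.

Dennis, J. E. and Schnabel, R. B. 1983. *Numerical Methods for Unconstrained Optimization and Nonlinear Equations.* Prentice-Hall.

Dennis, J. E. and Walker, H. F. 1984. Inaccuracy in quasi-Newton methods: local improvement theorems. *Math. Programming Study* 22: 70–85.

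Hart, W. E. 1990. *Quasi-Newton methods for sparse nonlinear systems.* Memorandum CSM-151, University of Essex.

Jin, Q., Jiang, R. and Mokhtari, A. 2024. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731.

Mahmood, S. S. (n.d.). *The Cholesky update for unconstrained optimization.* Almustansiriya University.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization.* Kluwer.

Nussbaum, R. D. 1994. Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations. *Differential Integral Equations* 7: 1649–1707.

Powell, M. J. D. 1976. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM-AMS Proceedings* 9: 53–72.

Saff, E. B. and Totik, V. 1997. *Logarithmic Potentials with External Fields.* Springer.

Simon, B. 1983. Kotani theory for one dimensional stochastic Jacobi matrices. *Comm. Math. Phys.* 89: 227–234.

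Sra, S. 2016. Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.* 144: 2787–2797.

Thompson, A. C. 1963. On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* 14: 438–443.

Xie, Y., Byrd, R. H. and Nocedal, J. 2020. Analysis of the BFGS method with errors. *SIAM J. Optim.* 30: 182–209.
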